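# A Short Proof of the Error Bound for Belief Aggregation in One-Sided Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the error bound of Hammar and Alpcan for Shapley iteration with aggregated beliefs (SAB), a method for approximately solving zero-sum, one-sided, partially observable stochastic games (POSGs). The bound says that if the value function varies by at most $\epsilon$ on each aggregation cell, then the error is at most $\epsilon/(1-\gamma)$, where $\gamma$ is the discount factor. Its proof rests on a dynamic programming equation in belief space, whose standard justification requires convex analysis and minimax theorems for the stage games. We prove the bound from the definition of the game without these tools. We split each strategy into a first move and a continuation, and observe that one ordering of the four resulting choices lies between the lower and upper values. This gives the equation, and one triangle inequality then gives the bound. The convergence and asymptotic optimality of SAB follow in a few more lines.

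## Introduction

A defender of a network or a patrolled area often faces an opponent who knows more than the defender does. One-sided POSGs model this situation: one player sees the state, while the other holds only a *belief* about it. Since there is a continuum of beliefs, the value function usually has to be approximated.

Hammar and Alpcan (2026) do so with SAB, which solves a game on finitely many representative beliefs and interpolates the result. Their main theorem (their Prop. 4) bounds the error by $\epsilon/(1-\gamma)$. Any proof of it along known lines has two parts: showing that the value function satisfies the Shapley equation, and deducing the bound from that equation.

For the second part, Hammar and Alpcan construct upper and lower comparison vectors and iterate monotonically, as in (Bertsekas and Tsitsiklis 1996; Li and Bertsekas 2025). A shorter contraction estimate is known from approximate dynamic programming (Gordon 1995; Tsitsiklis and Van Roy 1996; Stachurski 2008). We use that estimate and claim no credit for it.

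The difficulty lies in the first part. Hammar and Alpcan derive the equation by a brief calculation which presumes that equilibrium play remains optimal from the updated belief. Horák et al. (2023, §§5–7) give a full proof through convexity, composition of value functions, and the minimax theorems of von Neumann and Sion. Such recursive formulas are classical for repeated games (Mertens, Sorin, and Zamir 2015, Ch. IV). Closest to our argument are two finite-horizon results. Delage et al. (2024) split and interchange the players' optimizations after proving a minimax theorem for subgames. Kartik and Nayyar (2021) place the values of an auxiliary game between the lower and upper values of the original one.

In this paper, we combine these two ideas in a form that needs neither occupancy-state subgames nor an auxiliary game. Our contributions are as follows:

- We obtain the Shapley equation from one chain of inequalities, in which every interchange is an instance of $\sup\inf\le\inf\sup$.
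- We thereby give a complete proof of the error bound that assumes no result about POSGs.
- We recover the other guarantees of SAB, with an explicit rate for uniform grids.

## The One-Sided Game and Its Value Function

The game has finite sets of states $\mathcal S=\{1,\dots,n\}$, actions $\mathcal A_1,\mathcal A_2$, and observations $\mathcal O$. The initial state is drawn from a commonly known belief $b\in B=\Delta(\mathcal S)$. In state $s$, the players simultaneously choose $a\in\mathcal A_1$ and $c\in\mathcal A_2$. Player 1 receives $r(s,a,c)$ from Player 2, and the next state $s'$ and observation $o$ are drawn with probability $p_{ss'}(a,c)\,p(o\mid s',a,c)$.

Player 1 knows only its own past actions and the observations. Player 2 knows the entire past and the current state. Let $\Pi_k$ be the set of behavior strategies of Player $k$, and let
$$V_{\pi_1,\pi_2}(b)=\mathbb E_{\pi_1,\pi_2}\Big\{\sum_{t\ge0}\gamma^t r(s_t,a_t,c_t)\Big\},\qquad 0<\gamma<1.$$
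This payoff is bounded in absolute value by $C=\max|r|/(1-\gamma)$. We identify a state with the belief concentrated on it, and write $\|\cdot\|$ for the supremum norm.

We use two textbook results without proof:

- A finite two-player zero-sum extensive game with perfect recall has a value in behavior strategies (von Neumann 1928; Kuhn 1953).
- A contraction of $(\mathbb R^m,\|\cdot\|)$ has a unique fixed point, to which its iterates converge from any starting point.

The first result serves only to show that the value function is well defined.

**Proposition 1.** *For every $b\in B$,*
$$V^\star(b):=\sup_{\pi_1}\inf_{\pi_2}V_{\pi_1,\pi_2}(b)=\inf_{\pi_2}\sup_{\pi_1}V_{\pi_1,\pi_2}(b).\tag{1}$$

*Proof.* Stopping the game after $m$ steps gives a finite game with perfect recall, which has a value. It also changes each payoff by at most $\gamma^mC$. The two sides of (1) thus differ by at most $2\gamma^mC$ for every $m$. □

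The extrema in (1) are attained, since each $\Pi_k$ is a compact product of simplices and the payoff is a uniform limit of polynomials. We will not need this.

Let $g_\pi(s)=\inf_{\pi_2}V_{\pi,\pi_2}(s)$ be what $\pi\in\Pi_1$ guarantees from state $s$. Player 2 sees the initial state and can therefore minimize separately for each one. Hence
$$V^\star(b)=\sup_{\pi\in\Pi_1}\langle b,g_\pi\rangle.\tag{2}$$

## A Dynamic Programming Equation Obtained by Reordering the Players' Choices

A *stage strategy* is a distribution $\mu_1\in\Delta(\mathcal A_1)$ for Player 1, or a map $\mu_2:\mathcal S\to\Delta(\mathcal A_2)$ for Player 2. Given $(b,\mu_1,\mu_2)$, let $\mathbb E$ denote expectation over one step $(s,a,c,o,s')$, whose distribution is
$$b(s)\,\mu_1(a)\,\mu_2(c\mid s)\,p_{ss'}(a,c)\,p(o\mid s',a,c).$$
In this step, Player 1 learns $z=(a,o)$. For each $z$ of positive probability, let $b_z$ be the conditional distribution of $s'$ given $z$. This is the belief update $F(b,a,\mu_2,o)$ of Hammar and Alpcan.

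For bounded $U:B\to\mathbb R$, define
$$(TU)(b)=\sup_{\mu_1}\inf_{\mu_2}\mathbb E\{r(s,a,c)+\gamma U(b_z)\}.\tag{3}$$
Replacing $U$ by $U'$ changes each of these expectations by at most $\gamma\|U-U'\|$, so
$$\|TU-TU'\|\le\gamma\|U-U'\|.\tag{4}$$

**Proposition 2.** *The value function satisfies $TV^\star=V^\star$.*

*Proof.* Fix $b$. A strategy of Player 1 consists of a first move $\mu_1$ and a continuation $\sigma_z\in\Pi_1$ for each $z=(a,o)$. A strategy of Player 2 consists of a first move $\mu_2$ and a continuation $\tau_w\in\Pi_2$ for each $w=(s,a,c,o)$. These components can be chosen independently of one another, and the payoff is the finite sum
$$J=\mathbb E\{r(s,a,c)+\gamma V_{\sigma_z,\tau_w}(s')\}.$$

Fix $\mu_1$ and $\mu_2$, which fixes the weights in this sum. Player 2 sees $(w,s')$, so the infimum over $\tau$ can be taken term by term. Conditioning on $z$ then gives
$$\inf_\tau J=\mathbb E\{r+\gamma g_{\sigma_z}(s')\}=\mathbb E\{r+\gamma\langle b_z,g_{\sigma_z}\rangle\}.$$
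The supremum over $\sigma$ can now be taken separately for each $z$. By (2),
$$\sup_\sigma\inf_\tau J=\mathbb E\{r+\gamma V^\star(b_z)\}.$$

Consequently, $(TV^\star)(b)$ is the middle term of
$$\sup_{\mu_1}\sup_{\sigma}\inf_{\mu_2}\inf_{\tau}J\;\le\;\sup_{\mu_1}\inf_{\mu_2}\sup_{\sigma}\inf_{\tau}J\;\le\;\inf_{\mu_2}\inf_{\tau}\sup_{\mu_1}\sup_{\sigma}J.\tag{5}$$
Both inequalities hold because moving an infimum to the left of a supremum cannot decrease the result. By (1), both outer terms equal $V^\star(b)$. □

**Remark 1.** *The choice of ordering is what keeps the proof short. Player 2's continuation may depend on the hidden pair $(s,c)$, which the belief $b_z$ does not record. With $\inf_\tau$ innermost, this dependence disappears in the first step, so continuations never have to be mixed or merged.*

## The Aggregate Belief Game and Shapley Iteration

Let $\mathcal B\subset B$ be a finite set of *representative beliefs*. For each $b\in B$, let $(\phi_{bx})_{x\in\mathcal B}$ be a probability vector. A vector $\mathcal V\in\mathbb R^{\mathcal B}$ is interpolated by
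$$(\Phi\mathcal V)(b)=\sum_{x\in\mathcal B}\phi_{bx}\mathcal V(x).$$

The *aggregate belief game* has state space $\mathcal B$. In state $x$, the players choose stage strategies as functions of the past play, and one step is taken from the belief $b=x$. The reward is $\hat r=\mathbb E\{r\}$, and the next state is $y$ with probability $\hat p_{xy}=\mathbb E\{\phi_{b_zy}\}$. The Shapley operator of this game is therefore
$$(H\mathcal V)(x)=\sup_{\mu_1}\inf_{\mu_2}\Big[\hat r+\gamma\sum_{y\in\mathcal B}\hat p_{xy}\mathcal V(y)\Big]=(T\Phi\mathcal V)(x).\tag{6}$$
We write $\sup\inf$ because $\phi$ may be discontinuous in the belief. This agrees with the $\max\min$ of Hammar and Alpcan whenever the latter exists.

SAB iterates $H$ until two successive vectors differ by at most a threshold $\delta$, and then applies $\Phi$. The next proposition is the standard argument of Shapley (1953), included so that the meaning of the limit is not assumed.

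**Proposition 3.** *The iterates of $H$ converge to its unique fixed point $\mathcal V^\star$, so SAB stops for every $\delta>0$. Moreover, $\mathcal V^\star$ is the max-min value of the aggregate game.*

*Proof.* Averaging does not increase the norm. Thus (4) and (6) make $H$ a contraction, which proves the first claim.

For the second, let $d_t$ be the bracket in (6) at time $t$, evaluated with $\mathcal V=\mathcal V^\star$, minus $\mathcal V^\star(x_t)$. By telescoping, the expected payoff is $\mathcal V^\star(x_0)$ plus the expectation of $\sum_t\gamma^td_t$. Let $\eta>0$. Since $H\mathcal V^\star=\mathcal V^\star$, Player 1 can keep every $d_t\ge-\eta$. Against any fixed strategy of Player 1, Player 2 can keep every $d_t\le\eta$. Now let $\eta\to0$. □

The approximation to which SAB converges is $\tilde V=\Phi\mathcal V^\star$.

## Bounding the Approximation Error of SAB

Under *hard aggregation*, each belief $b$ has one representative $x_b$ with $\phi_{bx_b}=1$, and each representative belief represents itself. The cells $S_x=\{b\in B: x_b=x\}$ then partition $B$, and $x\in S_x$. We can now prove the main theorem of Hammar and Alpcan.

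**Proposition 4.** *Under hard aggregation, the constant*
$$\epsilon=\max_{x\in\mathcal B}\sup_{b,b'\in S_x}|V^\star(b)-V^\star(b')|$$
*is finite, and*
$$|\tilde V(b)-V^\star(b)|\le\frac{\epsilon}{1-\gamma}\qquad\text{for all }b\in B.$$

*Proof.* Both $V^\star$ and $\tilde V$ are bounded, so $\epsilon$ and $e=\|\tilde V-V^\star\|$ are finite. Let $b\in S_x$. We have $\tilde V(b)=\mathcal V^\star(x)=(T\tilde V)(x)$ by (6), and $V^\star(x)=(TV^\star)(x)$ by Prop. 2. Hence, by (4),
$$|\tilde V(b)-V^\star(b)|\le|(T\tilde V)(x)-(TV^\star)(x)|+|V^\star(x)-V^\star(b)|\le\gamma e+\epsilon.$$
Taking the supremum over $b$ gives $e\le\gamma e+\epsilon$. □

**Remark 2.** *The constant cannot be improved, as is known for Markov decision processes (Tsitsiklis and Van Roy 1996). Take two states, one action per player, and one observation. Let the next state always be 2, and let the reward be 1 in state 1 and 0 in state 2. Then $V^\star(b)=b(1)$. With $\mathcal B=\{(1,0)\}$, we get $\epsilon=1$ and $\tilde V\equiv1/(1-\gamma)$, so equality holds at $b=(0,1)$.*

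**Remark 3.** *The same estimate covers arbitrary aggregation probabilities and early stopping; see (Rosas 2026, Thm. 1) for a related bound for Markov decision processes. Take any $\mathcal V$, and put $e=\|\Phi\mathcal V-V^\star\|$ and $\epsilon_\phi=\|\Phi(V^\star|_{\mathcal B})-V^\star\|$. By (4), (6), and Prop. 2, we have $|\mathcal V(x)-V^\star(x)|\le\|\mathcal V-H\mathcal V\|+\gamma e$ for each $x\in\mathcal B$. Averaging with the weights $\phi_{bx}$ gives $e\le\|\mathcal V-H\mathcal V\|+\gamma e+\epsilon_\phi$. The final iterate of SAB satisfies $\|\mathcal V-H\mathcal V\|\le\gamma\delta$, so its error is at most $(\epsilon_\phi+\gamma\delta)/(1-\gamma)$.*

### Convergence on Uniform Grids

Formula (2) also supplies the continuity needed for asymptotic optimality.

**Proposition 5.** *For an integer $\rho\ge1$, let $\mathcal B$ consist of the beliefs whose coordinates are multiples of $1/\rho$. Let $x_b$ be a point of $\mathcal B$ nearest to $b$ in the supremum norm. Then*
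$$\|\tilde V-V^\star\|\le\frac{2nC}{(1-\gamma)\rho},$$
*which tends to zero as $\rho\to\infty$.*

*Proof.* Round each coordinate of $b$ down to a multiple of $1/\rho$, and then add $1/\rho$ to as many coordinates as are needed to restore the total mass. This shows that $\|b-x_b\|\le1/\rho$, so every cell has diameter at most $2/\rho$. Since $\|g_\pi\|\le C$, formula (2) gives $|V^\star(b)-V^\star(b')|\le nC\|b-b'\|$. Thus $\epsilon\le2nC/\rho$, and Prop. 4 applies. □

## Comparison with Earlier Proofs

The shortest complete route to Prop. 4 that we know from the literature joins the Shapley equation of Horák et al. (2023) to the classical contraction estimate. The present proof differs from that route, and from the original proof, in the following ways.

- *No convexity or continuity.* Horák et al. show that their operator preserves convex continuous functions and represent such functions by sets of linear ones. Props. 1–4 use no regularity of $V^\star$ other than boundedness.
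- *No minimax theorem in belief space.* Horák et al. apply the theorems of von Neumann and Sion to identify three forms of their operator, and then identify its fixed point with $V^\star$. Here (5) replaces all of this. Minimax theory enters only through Prop. 1, without which the function $V^\star$ in the statement is not defined.
- *No equilibrium continuations.* We never select an optimal strategy, so we need not show that it remains optimal after a belief update.
- *No comparison vectors.* The contraction estimate treats both signs of the error at once, and the monotonicity of $H$ is not used.

## Conclusion

We have proved the error bound for SAB in its original generality, starting from the rules of the game. The Shapley equation holds because its right-hand side is one ordering of the four choices that define the value, and every ordering lies between the lower and upper values. The bound then reduces to the inequality $e\le\gamma e+\epsilon$.
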